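# Attaining Blackwell's Bound in Multi-Criterion Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays an unknown stochastic game with vector rewards against an arbitrary adversary, and wants its average reward to converge to a given target set. Mannor and Shimkin (2004) proved that this can be learned under a recurrence assumption and Blackwell's condition. The rates obtained since then pay for learning through logarithmic factors and through polynomial factors in the numbers of states and actions. We show that in every fixed game these factors can be removed from the leading term. For any semialgebraic target, convex or not, one learning policy attains the bound that Blackwell's argument gives to an agent who knows the game, with the same constant. The policy also obeys the corresponding law of the iterated logarithm. For arbitrary closed targets we obtain the optimal order $n^{-1/2}$ with no logarithmic factor. Finally, we construct convex targets for which the constant of every learning policy must grow with the number of actions, so some regularity of the target is necessary.

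## 1. Introduction

Requirements on several long-run averages can often be expressed by a set $T$ in which the average reward vector $\hat m_n$ should eventually lie. Blackwell (1956) gave a geometric condition under which a player of a known repeated game can force this against any opponent. His proof bounds the mean squared distance to $T$ by $\Lambda/n$, where $\Lambda$ is a second moment of the rewards. The number of actions plays no part in it. Shimkin and Shwartz (1993) carried the argument over to stochastic games with a recurrent state, and Milman (2006) considered games without one. We ask how much of Blackwell's bound survives when the game has to be learned.

The learning problem was posed by Mannor and Shimkin (2004). Their main result (Theorem 14 there) approaches the $\varepsilon$-expansion of $T$, and their Theorem 26 approaches $T$ itself. Neither gives a rate. Kalathil et al. (2017) obtained asymptotic convergence in Stackelberg games. Rates are known for single-controller problems (Cheung, 2019) and for scalar average-reward games (Wei et al., 2017). The closest quantitative result is due to Yu et al. (2021), who treat convex targets in episodic games, a special case of the recurrent model. After $N$ episodes of length $L$, with $S$ states, $A$ and $B$ actions and $k$ criteria, their distance bound is
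$$O\Big(\sqrt{\min\{k,S\}\,kL^4SAB\,\iota/N}\Big),$$
where $\iota$ is logarithmic. Bandit lower bounds (Auer et al., 2002) show that a bound which is uniform over games must depend on their size.

Such lower bounds use a different game for each horizon, and so leave open what happens in one fixed game. For scalar matrix games this has recently been studied. Maiti et al. (2023) showed that standard optimistic and plug-in methods lose order $\sqrt n$ in a fixed game. They obtained polylogarithmic regret with noisy observations of the whole matrix, and for $2\times2$ games with bandit feedback. Zhang (2026) treats general matrices with bandit feedback. Approachability is harder in that the agent has to play a continuum of scalar games, one for each steering direction. These may come arbitrarily close to degeneracy, so no gap is available.

We prove four results under the hypotheses of Mannor and Shimkin. Rewards have norm at most one, $H$ is the largest expected time to reach the recurrent state, and $d_n$ is the distance from $\hat m_n$ to $T$. The constant $\Lambda\le32H$, defined in Equation (6), is the constant of the informed agent. The constant $K$ depends on the game and the target, but not on the adversary.

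1. **Main result (Theorem 12).** If $T$ is semialgebraic, or more generally tame, a single learning policy satisfies, in every game and against every adversary,
$$\mathbb E\,d_n^2\le\frac{\Lambda}{n}+\frac{K\log^2n}{n^{3/2}},\qquad \limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;d_n\le\sqrt\Lambda\quad\text{a.s.}$$
The leading terms contain no factor depending on $S$, $A$, $B$ or $k$. There are games in which even an informed agent cannot improve either constant.
2. For every closed $T$, a learning policy attains $\mathbb E\sup_{t\ge n}d_t^2\le K/n$ (Theorem 9).
3. For smooth convex tame targets, the *expected* average reward can be brought within $K\log^2n/n$ of $T$ (Theorem 15).
4. The mean square bound of the main result fails for some compact convex targets (Theorem 16).

The constant $K$ is not explicit. Our bounds therefore improve on the earlier ones for long horizons in each game, and do not replace them for short horizons.

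The idea can be seen on one parameter. After $N$ samples it is known up to about $N^{-1/2}$, and an adversary who exploits this error for another $N$ steps gains $\sqrt N$. Suppose instead that the agent moves its estimate within the confidence interval by online gradient descent, always lowering the reward it predicted for the play just observed. Gradient descent has regret $\sqrt N$ times the width of its domain, so the total overprediction is now of order one, up to logarithms. The difficulty is that the estimate must remain a model in which $T$ satisfies Blackwell's condition. Such models form a nonconvex set, and the adversary controls which coordinates are well sampled. We handle both problems by a cell decomposition in which the coordinates are ordered by their sample counts.

Several ingredients are borrowed. Steering between renewals is from Shimkin and Shwartz (1993), and doubling epochs are from Jaksch et al. (2010). The gradient method is that of Zinkevich (2003), with the step sizes of Duchi et al. (2011). Making small corrections in response to the opponent's actions is the idea of Maiti et al. (2023) in the scalar case. Keeping the first unrefuted hypothesis of a list goes back to Gold (1967).

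Section 2 sets up the model, and Section 3 analyzes steering with an inexact model. Sections 4 and 5 present the two algorithms, and Section 6 treats smooth targets. The lower bounds are in Section 7, and two standard arguments are deferred to the appendix.

## 2. Multi-Criterion Stochastic Games

This section fixes the notation and identifies the models in which the target can be approached by steering.

### 2.1 Model Definition

The learning agent P1 and the adversary P2 have finite action sets $\mathcal A$ and $\mathcal B$, and the state space $\mathcal S$ is finite. Put $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal B$. At time $t\ge0$ the players act simultaneously, which determines $z_t=(s_t,a_t,b_t)$. The reward $m_t\in\mathbb R^k$ and the next state are then drawn from a law that depends only on $z_t$, with $\|m_t\|\le1$ in the Euclidean norm. Both players observe all past states, actions and rewards. Their policies $\pi$ and $\sigma$ may be randomized and history dependent.

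A *model* is an array $\theta=(\theta_z)_{z\in\mathcal Z}$, where $\theta_z=(m_\theta(z),P_\theta(\cdot|z))$ consists of a mean reward in the unit ball and a transition law. The true model $\theta^*$ is unknown to P1. Fix a state $s^*$, known to P1, and let $\tau=\min\{t>0:s_t=s^*\}$. Let $H(\theta)$ be the supremum of $\mathbb E^s_{\pi,\sigma}\tau$ in the model $\theta$, over all $s$, $\pi$ and $\sigma$.

**Assumption 1 (Recurrence)** *$H:=H(\theta^*)$ is finite.*

Repeated use of Markov's inequality shows that, after any history, the time $\tau$ to the next visit to $s^*$ satisfies
$$P(\tau>l\lceil2H\rceil)\le2^{-l},\qquad l=1,2,\dots\tag{1}$$
Assumption 1 is thus equivalent to the second moment assumption of Mannor and Shimkin (2004).

### 2.2 P1's Objective

Let $T\subset\mathbb R^k$ be nonempty and closed. Put $\hat m_n=\frac1n\sum_{t<n}m_t$ and $d_n=d(\hat m_n,T)$. A policy *approaches* $T$ if $d_n\to0$ almost surely for every $\sigma$ and every initial state. Our sharpest results concern the following targets.

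**Definition 1** *A set is* tame *if it is definable in an o-minimal expansion of the real field.*

Semialgebraic sets are tame; these include polyhedra, ellipsoids and their finite unions. Sets described by finitely many inequalities involving polynomials, exponentials and logarithms are also tame (Wilkie, 1996). A set defined by a first-order formula from one tame set and polynomial inequalities is again tame (van den Dries, 1998). The reader may take "tame" to mean "semialgebraic" throughout.

The letter $K$ denotes a finite constant that may change from line to line. It may depend on the game, on $T$ and on the algorithm, but never on $n$, $\sigma$ or the initial state.

### 2.3 The Projected Scalar Games

For $g\in\mathbb R^k$, let $\mathrm v_\theta(g)$ be the value of the average-reward zero-sum game with model $\theta$ and reward $g\cdot m_t$. The following standard facts are proved in the appendix.

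**Lemma 2** *(i) $H(\theta)\le l$ if and only if some $\eta\in[0,l]^{\mathcal S}$ satisfies*
$$\eta(s)\ge1+\sum_{s'\ne s^*}P_\theta(s'|s,a,b)\,\eta(s')\quad\text{for all }(s,a,b).\tag{2}$$
*(ii) If $H(\theta)<\infty$, there are $v\in\mathbb R$ and $h\in\mathbb R^{\mathcal S}$, with $\|h\|_\infty\le2H(\theta)\|g\|$, such that*
$$v+h(s)=\max_{x\in\Delta(\mathcal A)}\min_{b\in\mathcal B}\sum_ax(a)\,(g,h)\cdot\theta_{(s,a,b)}\quad\text{for all }s.\tag{3}$$
*Every solution of (3) has $v=\mathrm v_\theta(g)$.*

**Definition 3** *A model $\theta$ is* admissible *if $H(\theta)<\infty$ and, for every $x\in\mathbb R^k$ and every point $C$ of $T$ nearest to $x$,*
$$\mathrm v_\theta(C-x)\ge(C-x)\cdot C.\tag{4}$$
*The set of admissible models is denoted by $\Theta$.*

This is Blackwell's condition, Equation (3) of Mannor and Shimkin (2004). Requiring it for just one nearest point is equivalent, because $C$ is the only point of $T$ nearest to $(x+C)/2$. For convex $T$ the condition is necessary for approachability (Shimkin and Shwartz, 1993). **We assume throughout that $\theta^*\in\Theta$.** The set $\Theta$ depends only on $T$, $s^*$ and $\mathcal Z$, so P1 knows it.

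Taking $x=0$ in (4) gives $\|C\|^2\le\|C\|$, so $T$ meets the unit ball. Since $(n+1)\|\hat m_{n+1}-\hat m_n\|\le2$, it follows that
$$d_n\le2,\qquad|(n+1)d_{n+1}-nd_n|\le4.\tag{5}$$
Let $T_0$ consist of the points of $T$ that are nearest to some point of the unit ball. They have norm at most 3. Define
$$\Lambda=\sup_{C\in T_0}\ \sup_{\pi,\sigma}\ \frac{\mathbb E^{s^*}_{\pi,\sigma}\big\|\sum_{t<\tau}(m_t-C)\big\|^2}{\mathbb E^{s^*}_{\pi,\sigma}\tau}.\tag{6}$$
With one state this is the constant in Blackwell's proof. In general, $\tau^2\le2\sum_{t<\tau}(\tau-t)$ gives $\mathbb E\tau^2\le2H\,\mathbb E\tau$, and hence $\Lambda\le32H$.

**Lemma 4** *(i) The sets $\Theta_l=\{\theta\in\Theta:H(\theta)\le l\}$ are compact. (ii) $H(\cdot)$ is bounded on compact subsets of $\Theta$. (iii) If $T$ is tame, so is $\Theta$.*

**Proof** For (i), take a convergent sequence in $\Theta_l$ and fix $g$. The associated $\eta$, $h$ and $v$ are bounded, so (2), (3) and (4) pass to the limit along a subsequence. For (ii), if $\eta$ satisfies (2) for $\theta$, then $2\eta$ satisfies it for all nearby models. For (iii), Equations (2)–(4) describe $\Theta$ by a first-order formula in $T$ and polynomial inequalities. ∎

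## 3. Preliminaries

Our algorithms share one steering scheme and differ in the model they supply to it. Here we reduce the analysis of the scheme to a bound on a signed sum of prediction errors.

### 3.1 Steering with a Working Model

Let $t_1<t_2<\cdots$ be the positive times at which the state is $s^*$. *Cycle* $i$ is the set of times $[i]=\{t_i,\dots,t_{i+1}-1\}$, and $\tau_i$ is its length. We write $\mathbb E_i$ for expectation given the history at time $t_i$. Every choice below is made from a compact set, and we take the lexicographically first element so that the policies are measurable.

> **Input:** The target $T$; the state $s^*$; a rule for choosing working models.
>
> 0. Play arbitrarily until time $t_1$. Then, for $i=1,2,\dots$:
> 1. Let $C_i$ be a point of $T$ nearest to $\hat m_{t_i}$. Put $g_i=t_i(C_i-\hat m_{t_i})$ and $c_i=g_i\cdot C_i$.
> 2. Choose a working model $\theta^i\in\Theta$. Obtain $h_i$ from Lemma 2(ii) for $\theta^i$ and $g_i$. Put $w_i=(g_i,h_i)$.
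> 3. Throughout cycle $i$, play mixed actions that attain the maximum in (3).

Figure 1: The steering scheme.

By (4), $c_i\le\mathrm v_{\theta^i}(g_i)$. Define
$$e_i=\sum_{t\in[i]}w_i\cdot(\theta^i_{z_t}-\theta^*_{z_t}),\qquad\zeta_i=\sum_{t\in[i]}(c_i-g_i\cdot m_t)-e_i.$$
Thus $e_i$ is the amount by which the working model overpredicts along the realized play.

**Lemma 5** *Whenever $c_i\le\mathrm v_{\theta^i}(g_i)$, we have $\mathbb E_i\zeta_i\le0$.*

**Proof** The cycle starts and ends in the same state, so
$$-\zeta_i=\sum_{t\in[i]}\big[g_i\cdot m_t+h_i(s_{t+1})-w_i\cdot\theta^*_{z_t}\big]+\sum_{t\in[i]}\big[w_i\cdot\theta^i_{z_t}-h_i(s_t)-c_i\big].$$
Given the history up to $s_t$, the first bracket has mean zero, and the second has nonnegative mean by (3). Given the history at $t_i$, the brackets are bounded and $\tau_i$ is integrable. Optional stopping gives the claim. ∎

### 3.2 Epochs and Confidence Boxes

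Cycles are grouped into *epochs*, the first of which opens at $t_1$. Suppose that an epoch opens at time $t$. Let $N_z$ be the number of earlier visits to $z$, and let $\hat\theta_z$ be the empirical mean reward and transition frequencies of those visits. Put
$$\delta_z=\min\Big\{2,\ 4\sqrt{\log(2t)/N_z}\Big\},\qquad U=\{\theta:\|\theta_z-\hat\theta_z\|_\infty\le\delta_z\text{ for all }z\},$$
with $\hat\theta_z=0$ and $\delta_z=2$ if $N_z=0$. These quantities stay fixed during the epoch. The epoch closes, and the next one opens, after the first cycle by whose end some $z$ has been visited more than $N_z$ times within the epoch.

Call an epoch *valid* if $\theta^*\in U$. Let $t^\circ$ be the closing time of the last invalid epoch, or $t_1$ if there is none. For a horizon $n\ge2$ define
$$J=\min\{j:t_j>n\}\le n+1,\qquad\ell=\log(2n)+\max_{i\le n}\tau_i,\qquad W=1+\max_{i<J}\|g_i\|,$$
where an empty maximum is zero. Let $\chi_i=1$ if $i<J$ and cycle $i$ lies in a valid epoch, and $\chi_i=0$ otherwise. The history at $t_i$ determines $\chi_i$. Finally, put $\rho_i=\sum_{t\in[i]}\delta_{z_t}$.

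**Lemma 6** *(i) $\mathbb E(t^\circ)^2\le K$, $\ \mathbb E(t_J-n)^2\le K$ and $\mathbb E\ell^2\le K\log^2n$.*

*(ii) At most $K\log n$ epochs open by time $n$. During the cycles $i<J$ of one epoch, each $z$ is visited at most $N_z+\ell$ times. Summing over these cycles,*
$$\sum_i\sum_{t\in[i]}\delta_{z_t}^2\le K\ell,\qquad\sum_i\rho_i^2\le K\ell^2.\tag{7}$$

**Proof** (i) We may generate the successive outcomes at each $z$ from an i.i.d. sequence. Hoeffding's inequality and a union bound over coordinates and sample sizes show that an invalid epoch opens at time $t$ with probability at most $Kt^{-7}$. As $\sum_zN_z=t$, this epoch closes no later than the first visit to $s^*$ after time $2t$. By (1), $\mathbb E(t^\circ)^2\le K+K\sum_tt^{-7}t^2\le K$. The other two bounds follow from (1), with a union bound for $\ell$.

(ii) Each closing at least doubles $N_z+1$ for some $z$, which bounds the number of epochs. Before the last cycle under consideration, $z$ has been visited at most $N_z$ times in the epoch, and that cycle has length at most $\ell$. Since $\delta_z^2(N_z+\ell)\le16\ell+4\ell$, the first bound in (7) holds. The second follows from $\rho_i^2\le\ell\sum_{t\in[i]}\delta_{z_t}^2$. ∎

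P2 can keep some triples from being sampled, so a false hypothesis about the model may never be refuted. The next lemma shows that such a hypothesis is exactly right on all well-sampled triples.

**Lemma 7** *For every finite family of compact sets of models there is $\Delta>0$ with the following property. If a member of the family meets the box $U$ of a valid epoch, then it contains a model $\theta'$ such that $\theta'_z=\theta^*_z$ whenever $\delta_z\le\Delta$.*

**Proof** For each nonempty member $E$ and each nonempty $I\subset\mathcal Z$, consider $\min_{\theta\in E}\max_{z\in I}\|\theta_z-\theta_z^*\|_\infty$. Choose $2\Delta$ below all positive numbers in this finite list. Now let $I=\{z:\delta_z\le\Delta\}$, which we may assume nonempty. A point of $E\cap U$ is within $2\Delta$ of $\theta^*$ on $I$, so the minimum for $E$ and $I$ is zero. ∎

### 3.3 From Prediction Error to Distance

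**Proposition 8** *Suppose that $H(\theta^i)\le K$ in valid epochs. Suppose also that for each $n\ge2$ there are a random variable $\beta\ge0$ and a number $1\le b_n\le K\sqrt n$ such that*
$$\mathbb E\beta^2\le b_n^2,\qquad\sum_{i<j}\chi_ie_i\le W\beta\quad\text{for all }j.$$
*Then the scheme of Figure 1 satisfies*
$$\mathbb EW^2\le Kn,\qquad\mathbb E\sup_{t\ge n}d_t^2\le\frac Kn,\qquad\mathbb E\,d_n^2\le\frac\Lambda n+\frac{Kb_n}{n^{3/2}}.$$

An informed agent can take $\theta^i=\theta^*$ and $b_n=1$, which recovers Blackwell's bound.

**Proof** Put $D_i=t_id_{t_i}=\|g_i\|$ and $Y_i=\sum_{t\in[i]}(m_t-C_i)$. We have $t_{i+1}(\hat m_{t_{i+1}}-C_i)=Y_i-g_i$ and $-g_i\cdot Y_i=e_i+\zeta_i$. Therefore
$$D_{i+1}^2\le D_i^2+2e_i+2\zeta_i+\|Y_i\|^2.\tag{8}$$
By (5), $D_1\le2t^\circ$, and a cycle in an invalid epoch has $D_{i+1}^2-D_i^2\le16\,t^\circ\tau_i$. Let $M_j=\sum_{i<j}\chi_i(\zeta_i-\mathbb E_i\zeta_i)$. Using (8) and Lemma 5 on the remaining cycles, we obtain for $j\le J$
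$$D_j^2\le20(t^\circ)^2+2W\beta+2M_j+\sum_{i\le n}\chi_i\|Y_i\|^2.\tag{9}$$
By (6), $\mathbb E_i\|Y_i\|^2\le\Lambda\,\mathbb E_i\tau_i$. The last sum thus has mean at most $\Lambda\,\mathbb Et_J\le\Lambda(n+H)$.

Write $\omega^2=\mathbb EW^2$, which is finite because $W\le1+2n$. In valid epochs $\|w_i\|\le KD_i$, so $|\zeta_i|\le KD_i\tau_i$. Hence $M$ is a martingale with $\mathbb EM_{n+1}^2\le Kn\omega^2$. Take the maximum over $j$ in (9), and apply the Doob and Cauchy–Schwarz inequalities. This gives $\omega^2\le Kn+K\omega\sqrt n$, so $\omega^2\le Kn$.

For $t\le n$, Equation (5) gives $td_t\le W+4\ell+2t^\circ$. Thus $\mathbb E\max_{t\le n}(td_t)^2\le Kn$ for every $n$. Summing over the ranges $2^rn\le t\le2^{r+1}n$ proves the second claim.

Finally, take $j=J$ in (9). Since $M_J=M_{n+1}$ has mean zero, $\mathbb ED_J^2\le\Lambda n+Kb_n\sqrt n$. Also $nd_n\le D_J+4(t_J-n)$. Squaring this inequality and using Lemma 6(i) proves the third claim. ∎

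## 4. The Fitted Model Algorithm

We first treat an arbitrary closed target. The FMRL (Fitted Model Reinforcement Learning) algorithm is the scheme of Figure 1 with one working model per epoch. When an epoch opens, it finds the least integer $l$ for which $\Theta_l$ meets $U$. It then chooses a minimizer over $\Theta_l$ of the score
$$\max_z\ N_z^{3/4}\,\|\theta_z-\hat\theta_z\|_\infty.$$
If no such $l$ exists, it uses a fixed element of $\Theta$. The exponent is taken above $1/2$ so that fluctuations at small sample sizes do not produce a logarithmic factor.

**Theorem 9** *Let $T$ be closed and let $\theta^*\in\Theta$. For every policy of P2 and every $n\ge2$, FMRL satisfies $\mathbb E\sup_{t\ge n}d_t^2\le K/n$. In particular it approaches $T$, uniformly in the policy of P2.*

**Proof** In a valid epoch $l\le\lceil H\rceil$, which is the first hypothesis of Proposition 8. Let $\bar\theta_{z,N}$ be the mean of the first $N$ outcomes in the i.i.d. sequence of $z$, and put
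$$X=n^{1/4}+\max_z\max_{1\le N\le n}N^{3/4}\|\bar\theta_{z,N}-\theta^*_z\|_\infty.$$
By Doob's inequality, the range $2^r\le N<2^{r+1}$ contributes at most $K2^{r/2}$ to the second moment of the maximum. Hence $\mathbb EX^2\le K\sqrt n$.

Consider a valid epoch that opens by time $n$. Lemma 7, applied to $\Theta_1,\dots,\Theta_{\lceil H\rceil}$, gives a model $\theta'\in\Theta_l$. It agrees with $\theta^*$ except at triples with $\delta_z>\Delta$, and these have $N_z\le K\log(2n)$. Its score is therefore at most $KX$. The same is true of the minimizer, so
$$N_z^{3/4}\|\theta^i_z-\theta^*_z\|_\infty\le KX\quad\text{for all }z.$$

Suppose that the $r$-th visit to $z$ occurs in a cycle with $\chi_i=1$. Lemma 6(ii) gives $r\le2N_z+\ell$. So either $r\le2\ell$, or $r/4\le N_z\le n$. As $\|w_i\|\le KW$, we conclude that
$$\sum_i\chi_i|e_i|\le KW\Big(\ell+X\sum_{r\le4n}r^{-3/4}\Big)\le KW(\ell+Xn^{1/4}).$$
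Proposition 8 applies with $b_n=K\sqrt n$. ∎

## 5. The Adjusted Model Algorithm

This section contains the main theorem. For tame targets we reduce $b_n$ from $\sqrt n$ to $\log^2n$ by moving the working model after every cycle. We first need coordinates on $\Theta$.

An ordering of $\mathcal Z$ induces an ordering of the scalar coordinates $\theta_j$ of a model, block by block, with a fixed order inside each block $\theta_z$. Let $z(j)$ be the block of coordinate $j$.

**Definition 10** *A* chart *for a given ordering consists of a set $F$ of* free *coordinates, a product $Q\subset\mathbb R^F$ of compact intervals, and a map $\Phi:Q\to\Theta$ that is $C^2$ on a neighborhood of $Q$. It is required that $\Phi_j(q)=q_j$ for $j\in F$, and that every other $\Phi_j$ depend only on free coordinates preceding $j$. If $F$ is empty, $Q$ is a single point.*

**Lemma 11** *If $T$ is tame, then for each ordering there is a sequence of charts whose images cover $\Theta$.*

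**Proof** We use the $C^2$ cell decomposition theorem (van den Dries, 1998, Chapter 7; van den Dries and Miller, 1996): every tame set is a finite union of $C^2$ cells. Cells are defined inductively, starting from the point $\mathbb R^0$. A cell in $\mathbb R^j$ is either the graph of a definable $C^2$ function over a cell in $\mathbb R^{j-1}$, or the open band between two such functions, where $-\infty$ and $+\infty$ are allowed as bounds.

Apply this to $\Theta$, which is tame by Lemma 4, with the coordinates in the given order. For each cell, call a coordinate free if a band is taken at that step. By induction, the cell is the image of an open subset of $\mathbb R^F$ under a $C^2$ map of the required form. That open set is a countable union of compact boxes. ∎

Fix one such list for each ordering. The lists do not depend on $\theta^*$. The AMRL (Adjusted Model Reinforcement Learning) algorithm is the scheme of Figure 1 with the working models of Figure 2.

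> **Input:** A list of charts for each ordering of $\mathcal Z$.
>
> 0. When an epoch opens, order $\mathcal Z$ by nondecreasing $\delta_z$. In the list for this ordering, take the first chart whose image meets $U$. If there is none, use a fixed element of $\Theta$ for the whole epoch.
> 1. Choose $\bar q\in Q$ with $\Phi(\bar q)\in U$, and put $Q'=\{q\in Q:|q_j-\bar q_j|\le2\delta_{z(j)}\text{ for all }j\in F\}$. In the first cycle of the epoch set $q^i=\bar q$.
> 2. In cycle $i$ use $\theta^i=\Phi(q^i)$.
> 3. After the cycle, let $\gamma^i$ be the gradient at $q^i$ of $q\mapsto\sum_{t\in[i]}w_i\cdot\Phi_{z_t}(q)$. Put $G^i_j=\big(1+\sum_{i'\le i}(\gamma^{i'}_j)^2\big)^{1/2}$, summing over cycles of the present epoch.
> 4. Let $q^{i+1}$ be the projection onto $Q'$ of the point with coordinates $q^i_j-\delta_{z(j)}\gamma^i_j/G^i_j$. Go to step 0 if the epoch has closed, and to step 2 otherwise.

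Figure 2: The working models of AMRL.

**Theorem 12** *Let $T$ be closed and tame, and let $\theta^*\in\Theta$. For every policy of P2, AMRL satisfies the conclusion of Theorem 9, and moreover*
$$\mathbb E\,d_n^2\le\frac\Lambda n+\frac{K\log^2n}{n^{3/2}}\quad\text{for all }n\ge2,\tag{10}$$
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;d_n\le\sqrt\Lambda\quad\text{almost surely.}\tag{11}$$

The proof rests on the following lemma. It holds on every sample path, and it does not use the way in which the vectors $g_i$ are chosen.

**Lemma 13** *In valid epochs, the models of Figure 2 satisfy $H(\theta^i)\le K$ and $|e_i|\le K\|g_i\|\rho_i$. Every partial sum of $\sum_i\chi_ie_i$ is at most $KW\ell\log n$.*

**Proof** In a valid epoch the chosen chart comes no later in its list than the first chart whose image contains $\theta^*$. It therefore belongs to a finite, nonrandom family. The first and second derivatives of these charts are bounded by $K$. By Lemma 4(ii), $H(\cdot)\le K$ on their images, so $\|w_i\|\le K\|g_i\|$. Let $\Delta$ be given by Lemma 7 for these images, and fix a valid epoch.

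*A comparison point.* By Lemma 7 there is $q'\in Q$ with $\Phi_z(q')=\theta_z^*$ whenever $\delta_z\le\Delta$. Define $q^*_j=q'_j$ if $\delta_{z(j)}\le\Delta$, and $q^*_j=\bar q_j$ otherwise. In the first case $q_j^*=\theta^*_j$ and $\bar q_j$ lie in the same confidence interval. Hence $q^*\in Q'$.

Because of the ordering,
$$\Phi_z\text{ depends only on coordinates }q_j\text{ with }\delta_{z(j)}\le\delta_z.\tag{12}$$
It follows that $\Phi_z(q^*)=\theta_z^*$ when $\delta_z\le\Delta$. For the other $z$ we have $\|\Phi_z(q^*)-\theta^*_z\|_\infty\le2\le2\delta_z^2/\Delta^2$. Thus $\|\Phi_z(q^*)-\theta^*_z\|\le K\delta_z^2$ for every $z$.

*Linearization.* By (12), each variable on which $\Phi_z$ depends varies by at most $4\delta_z$ over the convex set $Q'$. Taylor's theorem gives, for $q\in Q'$,
$$\|\Phi_z(q)-\theta^*_z\|\le K\delta_z,\qquad\big\|\Phi_z(q)-\theta^*_z-\nabla\Phi_z(q)(q-q^*)\big\|\le K\delta_z^2.$$
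The first bound yields $|e_i|\le K\|g_i\|\rho_i$. For $i<J$, the second yields
$$e_i\le\gamma^i\cdot(q^i-q^*)+KW\sum_{t\in[i]}\delta_{z_t}^2.\tag{13}$$

*Gradient descent.* Fix $j\in F$ and write $\delta=\delta_{z(j)}$. Projection onto $Q'$ acts on each coordinate separately and does not increase distances, so
$$\gamma^i_j(q^i_j-q_j^*)\le\frac{G^i_j}{2\delta}\Big[(q^i_j-q^*_j)^2-(q^{i+1}_j-q^*_j)^2\Big]+\frac{\delta(\gamma^i_j)^2}{2G^i_j},$$
where $q^{i+1}$ is the point computed in step 4. Sum from the first cycle of the epoch to any of its cycles $i_1<J$. The squared distances are at most $16\delta^2$, the sequence $G_j^i$ is nondecreasing, and $(\gamma^i_j)^2/(2G^i_j)$ is at most its increment. Summation by parts gives
$$\sum_i\gamma^i_j(q^i_j-q^*_j)\le9\,\delta\,G^{i_1}_j.$$
By (12), only steps with $\delta_{z_t}\ge\delta$ contribute to $\gamma^i_j$, and each contributes at most $KW$. Hence $\delta|\gamma^i_j|\le KW\rho_i$. By (7),
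$$\delta G_j^{i_1}\le2+KW\Big(\sum_i\rho_i^2\Big)^{1/2}\le KW\ell.$$

Now sum over $j\in F$, and use (7) for the last term of (13). Every partial sum of the $e_i$ within the epoch, over $i<J$, is at most $KW\ell$. There are at most $K\log n$ epochs. ∎

**Proof of Theorem 12** By Lemmas 13 and 6(i), Proposition 8 applies with $\beta=K\ell\log n$ and $b_n=K\log^2n$. This proves everything except (11).

The remaining statements hold almost surely, and the constants in $O(\cdot)$ may be random. By (1) and the Borel–Cantelli lemma, $\tau_i=O(\log i)$. Hence $\ell=O(\log n)$ and $t_j=O(j\log j)$. The bound $\mathbb EW^2\le Kn$, used along powers of two, gives $W=O(n^{3/4})$. Only finitely many cycles lie in invalid epochs. Lemma 13 with $n=t_j$ therefore shows that $\sum_{i<j}e_i\le j/2$ for all large $j$.

With $D_j$ and $Y_j$ as in (8), put
$$V_j=D_j^2-2\sum_{i<j}e_i+2j.$$
Call $j$ *regular* if cycle $j$ lies in a valid epoch and $V_j\ge D_j^2+j$. The history at $t_j$ determines whether $j$ is regular, and all large $j$ are regular. Let $\xi_j=\zeta_j/\sqrt{V_j}$ for regular $j$, and $\xi_j=0$ otherwise. Since $\zeta_j=-g_j\cdot Y_j-e_j$, Lemmas 5 and 13 give
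$$\mathbb E_j\xi_j\le0,\qquad|\xi_j|\le\|Y_j\|+K\rho_j\le K\tau_j.\tag{14}$$
By (8), $V_{j+1}\le V_j+2\zeta_j+\|Y_j\|^2+2$. Concavity of the square root gives, for large $j$,
$$\sqrt{V_{j+1}}\le\sqrt{V_j}+\xi_j+\frac{\|Y_j\|^2+2}{2\sqrt j}.\tag{15}$$

By (1), the variables $\tau_i$, $\|Y_i\|^2$ and $\xi_i^2$ have bounded conditional variances. The martingale strong law shows that each of their sums over $i<j$ differs by $o(j)$ from the sum of the conditional means. In particular, $\sum_{i<j}\|Y_i\|^2$ is $O(j)$ and is at most $\Lambda t_j+o(j)$. Lemma 6(ii) gives $\sum_{i<j}\rho_i^2=O(\log^3j)$. Combining these with (14) and the triangle inequality in $\ell^2$,
$$\sum_{i<j}\mathbb E_i\xi_i^2=\sum_{i<j}\xi_i^2+o(j)\le\Lambda t_j+o(j).$$

Summation by parts shows that the last terms in (15) add up to $O(\sqrt j)$. Hence $D_j\le\sum_{i<j}\xi_i+O(\sqrt j)$. Lemma 17 of the appendix now gives
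$$\limsup_j\frac{D_j}{\sqrt{2t_j\log\log t_j}}\le\sqrt\Lambda.$$
For $t_j\le n<t_{j+1}$ we have $nd_n\le D_j+4\tau_j=D_j+O(\log j)$, and (11) follows. ∎

**Remark 14** *When $\Lambda>0$, Equation (10) reads $(\mathbb Ed_n^2)^{1/2}\le\sqrt{\Lambda/n}+K\log^2n/n$, so learning adds only a term of order $\log^2n/n$ to Blackwell's bound. No slack is required in (4), the optimal policies need not be unique, and P2 need not try all of its actions.*

## 6. Smooth Convex Target Sets

Random fluctuations alone can keep $\hat m_n$ at distance $n^{-1/2}$ from $T$. For smooth targets the mean $\mathbb E\hat m_n$ can converge much faster. Steering along the gradient of a smooth potential gives the rate $\log n/n$ in known repeated games (AmaniHamedani and Walton, 2026; see also Agrawal and Devanur, 2014). Lemma 13 carries this over to unknown stochastic games at the price of one logarithm.

Let $T=\{x:d(x,T')\le r\}$, where $r>0$ and $T'$ is closed, convex and tame. The set $T'$ need not be approachable. Put
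$$\varphi(x)=\frac{d(x,T')^2-r^2}{2r}.$$
This function is convex, its gradient is Lipschitz, and $d(x,T)\le\max\{\varphi(x),0\}$. With $x_i=\hat m_{t_i}$, replace step 1 of Figure 1 by
$$g_i=-\nabla\varphi(x_i),\qquad c_i=\varphi(x_i)+g_i\cdot x_i.$$

**Theorem 15** *If $\theta^*\in\Theta$, this version of AMRL satisfies $d(\mathbb E\hat m_n,T)\le K\log^2n/n$ for every policy of P2 and every $n\ge2$.*

**Proof** We first check that $c_i\le\mathrm v_{\theta^i}(g_i)$. If $x_i\in T'$, then $g_i=0$ and $c_i<0$. Otherwise let $y$ be the projection of $x_i$ on $T'$, let $u=g_i/\|g_i\|$, and let $C=y-ru$. Then $C$ is the point of $T$ nearest to $C-u$, so (4) gives $\mathrm v_{\theta^i}(g_i)\ge g_i\cdot C$. By convexity, $0=\varphi(C)\ge c_i-g_i\cdot C$. Thus Lemma 5 applies.

Smoothness of $\varphi$ and the identity $x_{i+1}-x_i=\sum_{t\in[i]}(m_t-x_i)/t_{i+1}$ give
$$t_{i+1}\varphi(x_{i+1})\le t_i\varphi(x_i)+e_i+\zeta_i+K\tau_i^2/i.$$
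The quantity $t\varphi(\hat m_t)$ changes by at most $K$ per step, and now $W\le K$. Summing and using Lemma 13,
$$n\varphi(\hat m_n)\le Kt^\circ+K(t_J-n)+K\ell\log n+\sum_{i\le n}\chi_i\zeta_i+K\sum_{i\le n}\tau_i^2/i.$$
By Lemmas 5 and 6, the right side has mean at most $K\log^2n$. Jensen's inequality gives $\varphi(\mathbb E\hat m_n)\le K\log^2n/n$. ∎

## 7. Examples

The first example shows that the constants of Theorem 12 are attained. The second shows that tameness cannot be dropped.

### 7.1 Matching Pennies with Delay

Fix an integer $L\ge1$ and let $T=\{0\}\subset\mathbb R$. At $s^*$ each player chooses a sign. The product selects one of two deterministic loops of length $L$ back to $s^*$, and is paid at every step of the loop. All projected games have value zero, so (4) holds, and $H=\Lambda=L$.

If P2 chooses fair independent signs, the cycle sums are independent and uniform on $\{-L,L\}$, whatever P1 does. Hence $n\,\mathbb Ed_n^2\to\Lambda$, and the classical law of the iterated logarithm gives equality in (11). This applies to every policy of P1, informed or not.

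### 7.2 A Convex Target for Which Learning Is Costly

We embed infinitely many bandit problems, at decreasing scales, in one game. Stacking scales in this way is a familiar method for lower bounds at a fixed instance (e.g., Antos and Lugosi, 1998). At each scale we use the argument of Auer et al. (2002).

**Theorem 16** *For each integer $A\ge4$ there is a compact convex $T\subset\mathbb R^{A+4}$ with the following property. For every policy of P1 there is an admissible one-state game, with $|\mathcal A|=2A$, $|\mathcal B|=2$ and $\Lambda\le4$, in which*
$$\limsup_{n\to\infty}\ n\sup_\sigma\mathbb E\,d_n^2\ge A/20000.$$

**Proof** *Construction.* Let $\kappa=1/(2A+1)$ and $\varepsilon_l=\kappa^{2l}/8$. Then
$$\sum_{l>i}\varepsilon_l\le2\varepsilon_{i+1}\le\varepsilon_i/A.\tag{16}$$
For a finite or infinite word $p$ over $\{1,\dots,A\}$, define $\mu^p\in\mathbb R^A$ by $\mu^p(a)=\sum_{l:p_l=a}\varepsilon_l$. For a finite word, possibly empty, let $y_p=\sum_l2p_l\kappa^l\in[0,1]$. If distinct finite words $p,p'$ have a longest common prefix of length $i$, then
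$$|y_p-y_{p'}|\ge\kappa^{i+1}.\tag{17}$$
Indeed, their terms of index $i+1$ differ by at least $2\kappa^{i+1}$, and both remaining tails lie in $[0,\kappa^{i+1}]$.

Each word $\omega$ defines a game. P1 chooses $(a,a')\in\{1,\dots,A\}\times\{0,1\}$, and P2 chooses $b\in\{0,1\}$. The reward is
$$(r,\ \mathbf 1_a,\ a',\ b,\ a'b)/\sqrt5,$$
where $\mathbf 1_a\in\mathbb R^A$ is a coordinate vector and $r=\pm1$ has mean $\mu^\omega(a)$. For a point $m=(r,x,x',y,w)/\sqrt5$ and a finite word $p$, put
$$\psi_p(m)=r-\mu^p\cdot x+w-y_p(x'+y)+y_p^2-\varepsilon_{|p|+1}.$$
Each $\psi_p$ is affine and 5-Lipschitz. Let $T$ be the set of points of the unit ball at which all $\psi_p$ are nonnegative. It is compact and convex, and $\Lambda\le4$.

*Admissibility.* Let $\omega$ be infinite, and let P2 play $b=1$ with probability $y$. If P1 plays $a$, and plays $a'=1$ with probability $y$, then at the mean reward
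$$\psi_p=\mu^\omega(a)-\mu^p(a)-\varepsilon_{|p|+1}+(y-y_p)^2.\tag{18}$$
We claim that some $a$ makes (18) nonnegative for all $p$. As there are finitely many choices of $a$, it suffices to prove this for each finite collection of words.

In such a collection, choose $p$ with $y_p$ nearest to $y$. Let $l_0$ be the first position at which $p$ and $\omega$ differ, or $|p|+1$ if $p$ is a prefix of $\omega$. Take $a=\omega_{l_0}$. By (16),
$$\mu^\omega(a)-\mu^p(a)\ge\varepsilon_{l_0}-\sum_{l_0<l\le|p|}\varepsilon_l\ge\varepsilon_{|p|+1},$$
so (18) is nonnegative for $p$. Let $p'$ be another word of the collection, whose longest common prefix with $p$ has length $i$. Since $\mu^\omega(a)\ge\mu^p(a)$,
$$\mu^\omega(a)-\mu^{p'}(a)-\varepsilon_{|p'|+1}\ge-\sum_{l>i}\varepsilon_l\ge-\kappa^{2(i+1)}/4.$$
By (17) and the choice of $p$, we have $|y-y_{p'}|\ge\kappa^{i+1}/2$. This proves the claim. Every mixed action of P2 thus has a reply with mean reward in $T$. As $T$ is convex, the minimax theorem gives (4).

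*Choice of a hard game.* Fix a policy of P1. Given $p=(\omega_1,\dots,\omega_{j-1})$, let $\sigma_j$ play $b=1$ independently with probability $y_p$, and let $n_j=\lfloor A/(48\varepsilon_j^2)\rfloor$. Run the game defined by $p$ against $\sigma_j$ for $n_j$ steps. Choose as $\omega_j$ a value of $a$ whose expected number of plays is at most $n_j/A$. This defines an infinite word $\omega$.

By (16), $\mu^\omega-\mu^p$ is at most $2\varepsilon_j$ at $\omega_j$ and at most $\varepsilon_j/A$ elsewhere. The relative entropy between two signs with means $\mu,\mu'\in[0,1/2]$ is at most $\frac43(\mu-\mu')^2$. By the chain rule, the relative entropy of the $n_j$-step history under $p$ with respect to that under $\omega$ is at most
$$\frac43\Big(\frac{4n_j\varepsilon_j^2}A+\frac{n_j\varepsilon_j^2}{A^2}\Big)\le\frac18.$$
By Pinsker's inequality, the expected frequency of $a=\omega_j$ in the game $\omega$ is at most $1/A+1/4\le1/2$. Under $\sigma_j$ the product $(a'-y_p)(b-y_p)$ has mean zero. Therefore
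$$\mathbb E\,\psi_p(\hat m_{n_j})\le\frac{\varepsilon_j}2+\frac{\varepsilon_j}A-\varepsilon_j\le-\frac{\varepsilon_j}4.$$
Hence $\mathbb E\,d_{n_j}\ge\varepsilon_j/20$, and $n_j\,\mathbb Ed_{n_j}^2\ge n_j\varepsilon_j^2/400\to A/19200$. ∎

## 8. Conclusion

Under the hypotheses of Mannor and Shimkin (2004), a learner can approach every closed target at the rate $n^{-1/2}$. For tame targets it can also attain the constant in the informed agent's bound, while for general convex targets it cannot.

Three questions remain. We have no explicit estimate of $K$, and hence none of the time at which the leading term takes over. We make no claim of computational efficiency, since cell decompositions can be very large. Finally, $\Lambda$ is attained in some games but need not be the best constant in each game. We do not know whether a learner can match the best informed policy game by game.

## Appendix A.

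**Proof of Lemma 2** (i) If $H(\theta)\le l$, the maximal expected hitting times satisfy (2), by conditioning on the first step. Conversely, iterating (2) gives $\mathbb E^s\min\{\tau,n\}\le\eta(s)$ for all $n$ and all policies.

(ii) Take $\eta\le H(\theta)$ as in (i). For $|v|\le\|g\|$, consider the map that sends $h$ to the vector of values of the matrix games
$$g\cdot m_\theta(s,a,b)-v+\sum_{s'\ne s^*}P_\theta(s'|s,a,b)h(s').$$
By (2) it contracts the norm $\max_s|h(s)|/\eta(s)$ by the factor $1-1/H(\theta)$, and it preserves the set $\{|h|\le2\|g\|\eta\}$. Its fixed point is continuous in $v$, nonnegative at $v=-\|g\|$, and nonpositive at $v=\|g\|$. For some $v$ it therefore vanishes at $s^*$, and it then solves (3). Given any solution of (3), the optimal mixed actions of either player guarantee the long-run average $v$, by telescoping $h$. ∎

The last lemma is the upper half of the martingale law of the iterated logarithm, in the form used above.

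**Lemma 17** *Let $\xi_i$ be determined by the history at $t_{i+1}$, with $\mathbb E_i\xi_i\le0$ and $|\xi_i|\le K\tau_i$. Put $R_j=\sum_{i<j}\mathbb E_i\xi_i^2$, and suppose that $\limsup_jR_j/t_j\le\Lambda$ almost surely. Then almost surely*
$$\limsup_j\frac{\sum_{i<j}\xi_i}{\sqrt{2t_j\log\log t_j}}\le\sqrt\Lambda.$$

**Proof** By (1), $\mathbb E_ie^{\lambda\xi_i}\le1+\frac{\lambda^2}2\mathbb E_i\xi_i^2+K\lambda^3$ for all small $\lambda>0$. Hence $\exp(\lambda\sum_{i<j}\xi_i-\lambda^2R_j/2-K\lambda^3j)$ is a supermartingale. Fix $r>1$ and let $\lambda_l=r^{-l}$. For large $l$, the supermartingale with $\lambda=\lambda_l$ ever exceeds $l^r$ with probability at most $l^{-r}$. By the Borel–Cantelli lemma, almost surely, for all large $l$ and all $j$,
$$\sum_{i<j}\xi_i\le\frac{\lambda_lR_j}2+K\lambda_l^2j+\frac{r\log l}{\lambda_l}.$$
Fix $\Lambda'>\Lambda$. For large $j$, choose $l$ with $\lambda_l\le\sqrt{2\log\log t_j/(\Lambda't_j)}<r\lambda_l$. Then $\log l\sim\log\log t_j$. Since $j\le t_j$, the right side is at most $(r^2+o(1))\sqrt{2\Lambda't_j\log\log t_j}$. Let $r\downarrow1$ and $\Lambda'\downarrow\Lambda$ along sequences. ∎
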